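\documentclass[11pt]{amsart}
\usepackage[UKenglish]{babel}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pdp}{\mathcal{P}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title[Inapproximability in Co-deterministic POMDPs]{The Reachability Value of Co-deterministic POMDPs Cannot Be Approximated}
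\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A partially observable Markov decision process (POMDP) describes an agent who controls a random system without seeing its state. The best probability of reaching a target cannot be approximated in general. Fijalkow, Ghosh, Kniazev, P\'erez and Vandenhove (2026) proved that it can be approximated for posterior-deterministic POMDPs, where a state, an action and an observation fix the next state.

We study the mirror condition, co-determinism: a state, together with the action and observation that led to it, fixes the previous state. For every rational $\eps\in(0,1)$, we show that it is undecidable whether a co-deterministic POMDP has value $1$ or value $\eps$. This remains true under any one of three further restrictions: the reachable belief supports have at most $17$ elements and never grow; posterior-determinism fails for a single state-action-observation triple; there are two actions and two observations. Moreover, every POMDP with rational probabilities can be effectively turned into a co-deterministic one that has the same value at every belief of the original.

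Hence determinism cannot be weakened to unambiguity in the approximation theorem, although it can be weakened to determinism with finite lookahead.
\end{abstract}

\maketitle

\section{Introduction}

In a partially observable Markov decision process (POMDP), an agent picks actions, the system moves at random between finitely many states, and the agent sees only a signal about each move. The model is used throughout planning and controller synthesis~\cite{SS73,KLC98}. Its most basic undiscounted quantity is the \emph{reachability value}, the supremum over all strategies of the probability of visiting a target state. This number is out of reach of algorithms, even up to a constant additive error~\cite{CL89,MHC03}.

Fijalkow, Ghosh, Kniazev, P\'erez and Vandenhove~\cite{FGKPV26} recently found a structural condition that removes the obstacle. They attach to a POMDP $\pdp$ a finite automaton $\aut(\pdp)$, which reads action-observation pairs and has one transition for each move of positive probability. They call $\pdp$ \emph{posterior-deterministic} if $\aut(\pdp)$ is deterministic, and they approximate the value of such POMDPs to any precision. They stress two consequences of determinism: the set of states that the agent considers possible never grows, and information about the hidden state is not lost.

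Since the condition is a property of an automaton, automata theory suggests how one might improve the theorem. Can the automaton be deterministic with lookahead? Can it be deterministic from right to left? Can it be unambiguous, which would cover all of these? The known results give reasons to expect positive answers.

\emph{Probabilistic automata of low ambiguity} behave well. Daviaud et al.~\cite{DJLMPW21} proved that the gap emptiness problem, the decision version of value approximation, is decidable for all polynomially ambiguous probabilistic automata. They also proved that exact emptiness is undecidable for linear ambiguity. In their setting the agent receives no observations.

\emph{Multiple-environment MDPs}~\cite{RS14} have a hidden component that is fixed once and for all. Bordais and Raskin~\cite{BR26} approximate their value under a prior in exponential space, and extend approximability to POMDPs whose belief entropy is non-increasing. Here too, hidden information is never overwritten.

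\emph{Delayed and revealing observations} also help. An MDP whose state is seen after a constant delay reduces to a finite MDP~\cite{KE03}. If every move has a positive probability of announcing the new state~\cite{BFGHPV25}, then the value can be approximated~\cite{ACLS25}.

\emph{The classical undecidability proof}~\cite{Fre81,CL89} (see~\cite{Rot24} for a full account) relies on forgetting. It tosses many hidden coins and remembers only whether all of them came up heads. Exponentially many hidden paths thus merge into one state, which is what unambiguity forbids.

In this paper, we show that lookahead is harmless, but that the other two extensions fail. Call a POMDP \emph{co-deterministic} if the current state, the last action and the last observation determine the previous state. In such a POMDP hidden paths never merge: the present state and the observed history determine the whole past. In particular, $\aut(\pdp)$ is unambiguous. All POMDPs in this paper have rational probabilities.

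\begin{quote}
\textbf{Main theorem.} For every rational $\eps\in(0,1)$, no algorithm separates the co-deterministic POMDPs of value $1$ from those of value $\eps$. Furthermore, from any POMDP one can compute a co-deterministic POMDP that has the same value at every belief of the original.
\end{quote}

So the same condition that makes values computable when read forwards places no restriction on them when read backwards. The undecidability survives each of the following restrictions, taken one at a time.
\begin{itemize}
\item Every reachable belief support has exactly $17$ elements until the run is absorbed, so reachable supports never grow. In addition, the agent knows each visited state $n$ steps later, except with probability at most $\eps^n$. The two consequences of determinism recalled above therefore hold along every run, and they do not suffice.
\item Only one state-action-observation triple has several successors. With none, the algorithm of~\cite{FGKPV26} applies.
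\item There are two actions and two observations. With fewer of either, the value of a co-deterministic POMDP can be approximated.
\end{itemize}

In our construction, the agent spells out a computation of a counter automaton, and hidden \emph{auditors} compare consecutive configurations. Two ingredients are borrowed. One is to repeat a test whose verdicts are exponentially unlikely until a verdict occurs~\cite{Fre81,CL89}, by means of restarts as in~\cite{YS10}. The other is to open a separate branch for each step of the computation~\cite{DJLMPW21}. These do not combine directly. Auditors cannot pool their findings, since that would merge paths, and an early auditor's false alarm is exponentially more likely than the final verdict. The new ingredient is that the agent must \emph{forecast} the length of the rest of its message. The auditors use the forecasts to scale their alarms down, and the forecasts are audited by the same mechanism.

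Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:codet} defines the class and states the results. Section~\ref{sec:construction} motivates and describes the construction, and Section~\ref{sec:correctness} computes its value and derives the main theorems. Section~\ref{sec:deferred} contains the deferred proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\Dist(X)$ for the set of probability distributions on a finite set $X$, and $[d]$ for $\{1,\dots,d\}$. Vectors are compared coordinatewise, and $\sup\emptyset=0$. We abbreviate ``computably enumerable'' to \emph{c.e.}; a c.e.\ set is given by a program that enumerates it.

\para{POMDPs.}
A POMDP $\pdp=(Q,A,O,T)$ consists of finite sets of states, actions and observations, and of a map $T\colon Q\times A\to\Dist(O\times Q)$ with rational values. The number $T(o,q'\mid q,a)$ is the probability that action $a$, played in $q$, emits $o$ and leads to $q'$. An \emph{observable history} is a word over $A\times O$.

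\para{Beliefs.}
A \emph{belief} is an element $\bb$ of $\Dist(Q)$, and its \emph{support} is the set of states of positive probability. We identify a state with the corresponding Dirac belief. Let $T(o\mid\bb,a)=\sum_{q,q'}\bb(q)\,T(o,q'\mid q,a)$. When this number is positive, the updated belief is
\[
\bb_{ao}(q')=\frac{\sum_q\bb(q)\,T(o,q'\mid q,a)}{T(o\mid\bb,a)}\ .
\]
Iterating gives the beliefs $\bb_w$ \emph{reachable} from $\bb$ by observable histories $w$.

\para{Strategies and value.}
A \emph{strategy} $\sigma$ maps observable histories to $\Dist(A)$. It is \emph{pure} if it uses only Dirac distributions. A strategy and an initial belief induce a probability measure $\Prob^\sigma_\bb$ on infinite runs, and
\begin{equation}\label{eq:linear}
\Prob^\sigma_\bb=\sum_{q\in Q}\bb(q)\,\Prob^\sigma_q\ .
\end{equation}
Each POMDP comes with a target set $F\subseteq Q$, and its \emph{value} is $\val_\pdp(\bb)=\sup_\sigma\Prob^\sigma_\bb(\text{the run visits }F)$. We need the following standard description by $\alpha$-vectors~\cite{SS73}.

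\begin{lemma}\label{lem:alpha}
The supremum defining $\val_\pdp(\bb)$ may be restricted to pure strategies. From $\pdp$ one can compute a c.e.\ set $X_\pdp\subseteq(\Rat\cap[0,1])^Q$ such that $\val_\pdp(\bb)=\sup_{\alpha\in X_\pdp}\alpha\cdot\bb$ for all $\bb$.
\end{lemma}
\begin{proof}
The probability of visiting $F$ is the supremum over $n$ of the probability of doing so within $n$ steps. The latter depends on finitely many distributions $\sigma(w)$ and is affine in each, so a pure strategy maximises it. Let $X_\pdp$ consist of the vectors $(\Prob_q^\sigma(\text{visit $F$ within $n$ steps}))_{q\in Q}$, for all $n$ and all pure strategies on histories of length less than $n$, and apply~\eqref{eq:linear}.
\end{proof}

\para{Counter automata.}
A \emph{counter automaton} $\mach$ over an alphabet $\Gamma$ is a finite directed multigraph with an initial vertex and a distinct final vertex. Each edge $e$ has a label $\lab(e)$, which is a letter or the empty word, and one instruction among $\mathsf{init}$, $\mathsf{skip}$, $\mathsf{inc}_j$, $\mathsf{dec}_j$ and $\mathsf{zero}_j$, for $j\in\{1,2\}$. No edge enters the initial vertex. Exactly one edge $e_{\mathsf{init}}$ leaves it, and this is the only edge with instruction $\mathsf{init}$.

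The \emph{effect} of an edge on counter $j$ is $1$ for $\mathsf{inc}_j$, $-1$ for $\mathsf{dec}_j$, and $0$ otherwise. A \emph{path} of $\mach$ is a sequence $e_1\cdots e_m$ of consecutive edges from the initial to the final vertex. Let $\nu_{t,j}$ be the total effect of $e_1\cdots e_t$ on counter $j$. The path is \emph{valid} if $\nu_{t-1,j}>0$ whenever $e_t$ carries $\mathsf{dec}_j$, and $\nu_{t-1,j}=0$ whenever $e_t$ carries $\mathsf{zero}_j$. The language $L(\mach)$ is the set of labels $\lab(e_1)\cdots\lab(e_m)$ of valid paths.

\begin{theorem}[{\cite{Min61}, \cite[Chapter~7]{HU79}}]\label{thm:minsky}
From a c.e.\ language $L\subseteq\Gamma^*$ one can compute a counter automaton $\mach$ with $L(\mach)=L$.
\end{theorem}

\para{Problem.}
An algorithm \emph{approximates the value} on a class of POMDPs if, given a member $\pdp$, a rational belief $\bb$ and a rational $\eta>0$, it outputs a rational number within $\eta$ of $\val_\pdp(\bb)$.

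\section{Co-deterministic POMDPs}\label{sec:codet}

\subsection{Determinism, lookahead and ambiguity}

Following~\cite{FGKPV26}, let $\aut(\pdp)$ be the automaton with states $Q$ and alphabet $A\times O$ that has a transition from $q$ to $q'$ on $(a,o)$ whenever $T(o,q'\mid q,a)>0$.

\begin{definition}
A POMDP $\pdp$
\begin{itemize}
\item is \emph{posterior-deterministic} if for all $q,a,o$, at most one $q'$ satisfies $T(o,q'\mid q,a)>0$;
\item has \emph{lookahead $k$} if any two paths of $\aut(\pdp)$ of length $k+1$ with the same first state and the same label have the same second state;
\item is \emph{co-deterministic} if for all $q',a,o$, at most one $q$ satisfies $T(o,q'\mid q,a)>0$;
\item is \emph{unambiguous} if a path of $\aut(\pdp)$ is determined by its label, its first state and its last state.
\end{itemize}
\end{definition}

Posterior-determinism is lookahead $0$. Co-determinism clearly implies unambiguity. So does finite lookahead, because two paths with a common last state can be prolonged in the same way. For automata these notions are classical. They go back to Huffman's information-lossless machines~\cite{Huf59}, and in symbolic dynamics they correspond to right-resolving, right-closing, left-resolving and finite-to-one labellings~\cite{LM95}.

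\begin{theorem}[\cite{FGKPV26}]\label{thm:source}
There is an algorithm that approximates the value on posterior-deterministic POMDPs.
\end{theorem}

A recoding, given in Section~\ref{sec:lookahead}, extends this theorem by one step.

\begin{proposition}\label{prop:lookahead}
There is an algorithm that approximates the value on POMDPs that have finite lookahead.
\end{proposition}

\subsection{Main results}

Our first theorem shows that there is no such extension to the two other classes.

\begin{theorem}\label{thm:undec}
Let $\eps\in(0,1)$ be rational. From a Turing machine one can compute a co-deterministic POMDP and a rational belief $\bb$ such that $\val(\bb)=1$ if the machine halts, and $\val(\bb)=\eps$ otherwise. Any one of the following properties can be required in addition.
\begin{enumerate}[(a)]
\item\label{it:support} Every belief reachable from $\bb$ has a support of size exactly $17$ or is concentrated on one absorbing state. Moreover, for every state and action, with probability at least $1-\eps$ the observation is one that no other state can emit.
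\item\label{it:single} Exactly one triple $(q,a,o)$ has more than one successor.
\item\label{it:binary} There are two actions and two observations.
\end{enumerate}
\end{theorem}

In case~\ref{it:support}, an observation that identifies the state just left also identifies all earlier states, by co-determinism. Each state of the run is thus known $n$ steps later, except with probability at most $\eps^n$. So the uniform bound in Proposition~\ref{prop:lookahead} cannot be replaced by an exponential tail bound.

Case~\ref{it:binary} is optimal. With one action, the value is a reachability probability in a finite Markov chain. With one observation, each action gives every state at least one successor and at most one predecessor. It therefore permutes the states, and Theorem~\ref{thm:source} applies.

Our second theorem says that co-determinism does not constrain value functions.

\begin{theorem}\label{thm:universal}
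From a POMDP $\pdp$ with states $Q$ one can compute a co-deterministic POMDP $\pdp'$, with two actions and two observations, and states $(s_q)_{q\in Q}$ of $\pdp'$ such that
\[
\val_{\pdp'}\Big(\sum_{q\in Q}\bb(q)\,s_q\Big)=\val_\pdp(\bb)\qquad\text{for all }\bb\in\Dist(Q)\ .
\]
\end{theorem}

Both theorems come from a single construction, which yields the following statement.

\begin{theorem}\label{thm:realise}
From $d\ge1$, a rational $\eps\in(0,1)$ and a c.e.\ set $X\subseteq(\Rat\cap[0,1])^d$, one can compute a co-deterministic POMDP with distinguished states $s_1,\dots,s_d$ such that
\[
\val\Big(\sum_{i=1}^d\bb(i)\,s_i\Big)=\max\Big\{\eps,\ \sup_{\alpha\in X}\alpha\cdot\bb\Big\}\qquad\text{for all }\bb\in\Dist([d])\ .
\]
\end{theorem}

\begin{remark}[A fixed POMDP]
Take $d=1$ and $\eps=\frac12$, and let $X$ be a c.e.\ set whose supremum is a non-computable number in $(\frac12,1)$. This gives one co-deterministic POMDP whose value is not computable. Approximation is then impossible even when the tolerance is the only input.
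\end{remark}

\section{Description of the construction}\label{sec:construction}

Fix a counter automaton $\mach$. We want a co-deterministic POMDP in which the agent does well only by presenting a valid path of $\mach$. Section~\ref{sec:naive} is informal and explains why the obvious attempt fails. Section~\ref{sec:repairs} states the two lemmas that repair it, and Section~\ref{sec:pomdp} defines the POMDP.

\subsection{A naive audit}\label{sec:naive}

Let the agent play blocks of actions $B_0,\dots,B_m$, where the number of occurrences of each action in $B_t$ encodes the configuration at time $t$. At each step the POMDP is very likely to \emph{reset}: it discloses its hidden state and starts afresh. Otherwise it survives silently. The agent can try again after each reset, so only the ratio between the probabilities of winning and losing in one attempt matters.

A hidden \emph{source} state survives each action with probability $\lambda^3$, for a small $\lambda$. So does a hidden state that delivers the verdict at the end. Between blocks, the source may secretly turn into an \emph{auditor}, which lives for two blocks and then raises an alarm, making the agent lose. An auditor's survival probability depends on the action. Its chance of surviving its two blocks can thus be made $\lambda^{\varphi}$ times that of the source, for a chosen linear form $\varphi$ in the action counts. A large positive $\varphi$ silences the auditor, and a negative one makes it loud. Paths split but never merge, so this scheme is co-deterministic.

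The attempt fails for two reasons.
\begin{enumerate}
\item The number of auditors is unbounded, and all of them contribute false alarms. An honest agent must satisfy each test with room to spare. This rules out testing an equality by two opposite inequalities.
\item An auditor that stops after $B_t$ does not have to survive the later blocks, whereas the verdict does. If those blocks contain $\ell$ actions, the alarm gains a factor $\lambda^{-3\ell}$ over the verdict, however honest the agent is. Keeping the auditor alive until the end would correct this. But auditors born at different times would then have to share a state, which breaks co-determinism.
\end{enumerate}

\subsection{The need for inequalities and forecasts}\label{sec:repairs}

\para{Strict inequalities.}
To solve the first problem, we express validity by strict homogeneous inequalities, which gain room when a solution is scaled up. We use vectors $x=(u,y_1^+,y_1^-,y_2^+,y_2^-)$, in which $y_j^\pm/u$ is meant to be slightly below $2^{\pm\nu}$ when counter $j$ holds $\nu$.

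To each edge $e$ we attach six linear forms $\varphi_{e,1},\dots,\varphi_{e,6}$ in a pair $(x,x')$ of such vectors. If $e\ne e_{\mathsf{init}}$ has effects $\delta_1,\delta_2$, the first five are
\[
u'-u\qquad\text{and}\qquad 2^{1\pm\delta_j}\,y_j^\pm-2\,(y_j^\pm)'\quad(j\in\{1,2\},\ \text{both signs})\ .
\]
The sixth is $y_j^+-u$ if $e$ carries $\mathsf{dec}_j$, it is $2y_j^--u$ if $e$ carries $\mathsf{zero}_j$, and it is $u$ otherwise. For $e_{\mathsf{init}}$ we take the four forms $u'-(y_j^\pm)'$ and two copies of $u'$.

A \emph{certificate} for a path $e_1\cdots e_m$ is a sequence $x_0,\dots,x_m\in\Rat_{\ge0}^5$ such that $\varphi_{e_t,r}(x_{t-1},x_t)>0$ for all $t\in[m]$ and $r\in[6]$.

\begin{lemma}\label{lem:cert}
A path is valid if and only if it has a certificate.
\end{lemma}

\para{Forecasts.}
To solve the second problem, we add a sixth coordinate $z$. With it, the agent announces in each block the total length of the later blocks. An auditor in its second block pays an extra factor $\lambda^3$ for each unit announced, and so pays in advance for the actions it will not see.

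The agent would like to exaggerate, since a large forecast silences the auditors. We therefore give every edge a seventh form, which compares consecutive forecasts. For $n=(x,z)$ and $n'=(x',z')$, let
\[
\varphi_{e,0}(n,n')=|n'|+z'-z\ ,
\]
where $|n'|$ is the sum of the six coordinates of $n'$. We regard $\varphi_{e,1},\dots,\varphi_{e,6}$ as forms in $(n,n')$ too. All coefficients of all seven forms are integers, and none is below $-2$.

\begin{definition}\label{def:margin}
An \emph{annotation} of a path $e_1\cdots e_m$ is a sequence of vectors $n_t=(x_t,z_t)\in\N^6$, for $0\le t\le m$, with $z_m=0$. Its \emph{shortfalls} $D_t$ and \emph{margins} $\mu_{t,r}$ are
\begin{align*}
D_t&=|n_{t+1}|+\dots+|n_m|-z_t &&(0\le t\le m)\ ,\\
\mu_{t,r}&=\varphi_{e_t,r}(n_{t-1},n_t)-3D_t &&(1\le t\le m,\ 0\le r\le6)\ .
\end{align*}
\end{definition}

The auditors will measure the margins, not the forms themselves. This looks circular, because the auditor of one forecast can be silenced by exaggerating the next. But the last forecast is $0$, and honesty propagates backwards from there.

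\begin{lemma}\label{lem:forecast}
Consider a path of $\mach$.
\begin{enumerate}
\item If it is not valid, then each of its annotations has a margin that is at most $0$.
\item If it is valid, then for every $N\in\N$ it has an annotation whose margins are all at least $N$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:cert} and~\ref{lem:forecast} are proved in Section~\ref{sec:certproofs}.

\subsection{The complete POMDP}\label{sec:pomdp}

\para{Payoffs.}
Fix $d\ge1$ and a rational $\eps\in(0,1)$. An \emph{outcome} is a subset $k$ of $[d]$, thought of as the set of initial states that win. Let $K$ be the set of outcomes, and assume from now on that $\mach$ has alphabet $\Gamma=K\times\{2,3\}$. For $v\in\Gamma^*$, let $g_k(v)=2^{-a}3^{-b}$, where $a$ and $b$ count the occurrences of $(k,2)$ and $(k,3)$ in $v$. The \emph{payoff vector} $\pi(v)\in(0,1)^d$ is given by
\[
\pi(v)_i=\frac{\sum_{k\ni i}g_k(v)}{\sum_{k\in K}g_k(v)}\ .
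\]

\para{States.}
Add a dummy edge $\triangleright$ that ends in the initial vertex and a dummy edge $\triangleleft$ that starts in the final vertex. No edge precedes $\triangleright$ or follows $\triangleleft$, and all forms of the dummy edges are zero. A \emph{control} is a pair $(e,e')$ of consecutive edges. The initial control is $c_0=(\triangleright,e_{\mathsf{init}})$. The set of \emph{roles} is
\[
H=\{\src\}\ \cup\ K\ \cup\ \big(\{0,\dots,6\}\times\{1,2\}\big)\ .
\]
The role $\src$ is the source. The roles $(r,1)$ and $(r,2)$ are the auditor of form $r$ in its first and in its second block. We have $|H|=15+2^d$, and we set $\lambda=\eps/|H|$.

The POMDP $\pdp_\mach$ has states $s_1,\dots,s_d$, two absorbing states $\top$ and $\bot$, and a state $(i,c,h)$ for each $i\in[d]$, control $c$ and role $h$. Its target is $\{\top\}$.

\para{Actions.}
There are six \emph{counting actions}, one for each coordinate of $\N^6$. We write $\mathbf 1_a$ for the unit vector of the counting action $a$. There is one \emph{separator} $\#_e$ for each edge $e\neq\triangleright$, and there is an action $\mathsf{stop}$. At control $(e,e')$, the following actions are \emph{legal}:
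\begin{itemize}
\item every counting action, except $z$ when $e'=\triangleleft$;
\item the separator $\#_{e''}$, if $(e',e'')$ is a control;
\item $\mathsf{stop}$, if $e'=\triangleleft$.
\end{itemize}

\para{Transitions.}
There are four kinds of transitions, and they use disjoint sets of observations.
\begin{itemize}
\item A \emph{start} transition goes from $s_i$ to $(i,c_0,h')$, with $h'$ uniform in $H$, and emits $\mathsf{start}$. Every action played in $s_i$ has this effect.
\item A \emph{silent} transition goes from $(i,c,h)$ to some $(i,c',h')$ and emits $c$. Under a counting action, $c'=c$. Under $\#_{e''}$, with $c=(e,e')$, we have $c'=(e',e'')$.
\item A \emph{reset} goes from $(i,c,h)$ to $(i,c_0,h')$, with $h'$ uniform in $H$, and emits $(c,h)$.
\item A \emph{final} transition goes from a state $q$ to $q'\in\{\top,\bot\}$ and emits $(q,q')$. The loops on $\top$ and $\bot$ are of this kind.
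\end{itemize}
From $(i,c,h)$, an illegal action leads to $\bot$. A legal action behaves as in Table~\ref{tab:trans}, and all probability not assigned there goes to a reset.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|l|l|l}
role $h$ & counting action $a$ & separator & $\mathsf{stop}$\\ \hline
$\src$ & $\src:\ \lambda^3$ & $\src,(0,1),\dots,(6,1):\ \lambda$ each & \\
$k\in K$ & $k:\ \lambda^3$ & $k:\ \lambda\,g_k(\lab(e'))$ & ($\top$ if $i\in k$, else $\bot$)$:\ \lambda$\\
$(r,1)$ & $(r,1):\ \lambda^{3+\varphi_{e',r}(\mathbf 1_a,0)}$ & $(r,2):\ \lambda$ & \\
$(r,2)$ & $(r,2):\ \lambda^{3+\varphi_{e,r}(0,\mathbf 1_a)+3[a=z]}$ & $\bot:\ [e\ne\triangleright]$ & $\bot:\ 1$
\end{tabular}
\medskip
\caption{Legal actions from $(i,(e,e'),h)$. An entry $h':p$ is a silent transition to role $h'$ with probability $p$. Entries with $\top$ or $\bot$ are final transitions. A bracket is $1$ if its condition holds and $0$ otherwise.}
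\label{tab:trans}
\end{table}

Every exponent of $\lambda$ in the table is a positive integer. So the silent transitions of any state and action have total probability at most $8\lambda\le\eps$, and $\pdp_\mach$ is a well-defined POMDP with rational probabilities.

\section{Correctness of the construction}\label{sec:correctness}

We first check the structure of $\pdp_\mach$. We then compute the result of one attempt by the agent, bound the value from both sides, and derive the theorems of Section~\ref{sec:codet}.

\subsection{Structure}

\begin{lemma}\label{lem:structure}
The POMDP $\pdp_\mach$ is co-deterministic. If $d=1$ and $\bb$ is uniform on $\{1\}\times\{c_0\}\times H$, then it has property~\ref{it:support} of Theorem~\ref{thm:undec}.
\end{lemma}
\begin{proof}
The observation of a final transition names its origin. Consider a transition into $(i,c',h')$. If it emits $\mathsf{start}$, it comes from $s_i$. If it emits $(c,h)$, it comes from $(i,c,h)$. If it emits $c$, it comes from some $(i,c,h)$, and Table~\ref{tab:trans} determines $h$. Indeed, under a counting action $h=h'$. Under a separator, $h=h'$ if $h'\in K$, $h=(r,1)$ if $h'=(r,2)$, and $h=\src$ otherwise.

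Let $d=1$, so that $|H|=17$. Under a legal counting action or separator, every role is the destination of a silent transition. A reset also reaches every role. Hence a support of the form $\{1\}\times\{c\}\times H$ is followed by another of this form, by $\{\top\}$, or by $\{\bot\}$. Finally, a transition is silent with probability at most $\eps$, and for $d=1$ every other observation is emitted by one state only.
\end{proof}

\subsection{Scripts}

A \emph{script} is a sequence of actions that ends with its only $\mathsf{stop}$, and in which every action is legal when the control starts at $c_0$ and follows the silent transitions. Equivalently, it is a word
\[
B_0\ \#_{e_2}\ B_1\ \#_{e_3}\ \cdots\ B_{m-1}\ \#_{e_{m+1}}\ B_m\ \mathsf{stop}\ ,
\]
where $e_1\cdots e_m$ is a path of $\mach$, $e_{m+1}=\triangleleft$, each $B_t$ is a word of counting actions, and $B_m$ does not contain $z$. With $e_0=\triangleright$, block $B_t$ is played at control $(e_t,e_{t+1})$. The vectors $n_t$ that count the actions in $B_t$ form an annotation of the path, and every annotation of every path arises in this way.

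Suppose that the agent plays a script from $(i,c_0,h)$, with $h$ uniform in $H$, until the first non-silent transition. We call this transition a \emph{verdict} if it is final and leaves a role in $K$, and an \emph{alarm} if it is final and leaves a role $(r,2)$. Otherwise it is a reset.

\begin{lemma}\label{lem:script}
Consider a script whose path has length $m$ and label $v$, and whose annotation has margins $\mu_{t,r}$. There is $\kappa>0$, independent of $i$, such that the probabilities of a verdict and of an alarm are respectively
\[
G=\kappa\,\lambda^{m+1}\sum_{k\in K}g_k(v)\qquad\text{and}\qquad E=\kappa\sum_{t=1}^m\sum_{r=0}^6\lambda^{t+\mu_{t,r}}\ .
\]
The probability that the first non-silent transition leads to $\top$ is $G\cdot\pi(v)_i$.
\end{lemma}
\begin{proof}
Let $S_t=|n_0|+\dots+|n_{t-1}|$, let $S=S_{m+1}$, and put $\kappa=\lambda^{3S}/|H|$. The \emph{weight} of a role at some point of the script is the probability that all transitions so far were silent and that the current state has this role.

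By induction on $t$, at the beginning of $B_t$ the source and each role $(r,1)$ have weight $\lambda^{t+3S_t}/|H|$, and an outcome $k$ has this weight multiplied by $g_k(\lab(e_1)\cdots\lab(e_t))$. After $B_m$ and $\mathsf{stop}$, outcome $k$ therefore gives a verdict with probability $\kappa\lambda^{m+1}g_k(v)$. This verdict is $\top$ exactly when $i\in k$, which proves the claims about $G$ and $\top$.

Alarms occur only on the action that follows a block $B_t$. None occurs for $t=0$, since $e_0=\triangleright$. For $t\ge1$, the probability of an alarm from $(r,2)$ is the weight of this role at the end of $B_t$. That weight comes from the role $(r,1)$ at the beginning of $B_{t-1}$, through one block, one separator and another block. It equals
\[
\frac{\lambda^{t-1+3S_{t-1}}}{|H|}\cdot\lambda^{3|n_{t-1}|+\varphi_{e_t,r}(n_{t-1},0)}\cdot\lambda\cdot\lambda^{3|n_t|+\varphi_{e_t,r}(0,n_t)+3z_t}
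=\frac{\lambda^{t+3(S_{t+1}+z_t)+\varphi_{e_t,r}(n_{t-1},n_t)}}{|H|}\ .
\]
Since $S_{t+1}+z_t=S-D_t$, this is $\kappa\lambda^{t+\mu_{t,r}}$.
\end{proof}

\subsection{The value of the POMDP}

\begin{proposition}\label{prop:value}
Let $\bb\in\Dist([d])$, viewed as a belief on $s_1,\dots,s_d$, and let $W=\sup_{v\in L(\mach)}\pi(v)\cdot\bb$. Then
\[
W\ \le\ \val_{\pdp_\mach}(\bb)\ \le\ \max\{\eps,W\}\ .
\]
\end{proposition}
\begin{proof}
A \emph{round} begins after each start transition and after each reset. It ends with the next non-silent transition, if there is one.

\smallskip\noindent\emph{Lower bound.}
Let $v\in L(\mach)$, and fix a valid path with label $v$, of length $m$. For any $N$, Lemma~\ref{lem:forecast} gives a script for this path whose margins are all at least $N$. Let the agent play this script in every round. Given $i$, each round ends the run with probability $G+E>0$, and ends it in $\top$ with probability $G\,\pi(v)_i$. So $\top$ is reached with probability $\frac{G}{G+E}\,\pi(v)\cdot\bb$. By Lemma~\ref{lem:script},
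\[
\frac EG\le\frac{7m\,\lambda^{N}}{\lambda^{m+1}\sum_kg_k(v)}\ .
\]
As $m$ and $v$ are fixed, this tends to $0$ when $N$ grows. Hence the value is at least $\pi(v)\cdot\bb$.

\smallskip\noindent\emph{Upper bound.}
Put $V=\max\{\eps,W\}$. By Lemma~\ref{lem:alpha} it suffices to consider a pure strategy $\sigma$. Let $w$ be an observable history of positive probability after which a round begins. Let $p_\top(w)$ and $p_\bot(w)$ be the probabilities, conditional on $w$, that this round ends in $\top$ and in $\bot$. We claim that
\begin{equation}\label{eq:round}
p_\top(w)\le V\cdot\big(p_\top(w)+p_\bot(w)\big)\ .
\end{equation}

The probabilities and observations of start transitions, silent transitions and resets do not depend on $i$. So, conditionally on $w$, the state is $(i,c_0,h)$ with probability $\bb(i)/|H|$. While the round lasts, the observations are determined by the actions. Hence $\sigma$ follows one fixed sequence of actions until the round ends. If this sequence does not begin with a script, then $p_\top(w)=0$. Otherwise Lemma~\ref{lem:script} gives
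\[
p_\top(w)=G\,\pi(v)\cdot\bb\qquad\text{and}\qquad p_\top(w)+p_\bot(w)=G+E\ .
\]
If the path of the script is valid, then $\pi(v)\cdot\bb\le W$, and~\eqref{eq:round} follows. If it is not valid, then some $\mu_{t,r}\le0$ by Lemma~\ref{lem:forecast}, so $E\ge\kappa\lambda^t\ge\kappa\lambda^m$. Then
\[
p_\top(w)\le G\le\kappa\lambda^{m+1}|K|\le\eps\,\kappa\lambda^m\le\eps E\ ,
\]
and~\eqref{eq:round} follows again.

A run enters $\{\top,\bot\}$ in at most one round. Multiplying~\eqref{eq:round} by the probability of $w$ and summing over all $w$ gives $\Prob^\sigma_\bb(\text{visit }\top)\le V\cdot\Prob^\sigma_\bb(\text{visit }\{\top,\bot\})\le V$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:realise}]
We first show that the payoff vectors are dense in $(0,1)^d$. For $\beta\in(0,1)^d$, the positive numbers $\rho_k=\prod_{i\in k}\beta_i\prod_{i\notin k}(1-\beta_i)$ satisfy $\sum_k\rho_k=1$ and $\sum_{k\ni i}\rho_k=\beta_i$. Since $\log2/\log3$ is irrational, each $\rho_k$ can be approximated arbitrarily well by a number $2^a3^b$ with $a,b\in\mathbb Z$. Dividing all these approximations by the same large power of $6$ keeps their ratios and turns them into $(g_k(v))_{k\in K}$ for some word $v$. So $\pi(v)$ can be made arbitrarily close to $\beta$.

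Now let
\[
Y=\big\{(1-\theta)\,\alpha+\theta\,(\eps,\dots,\eps)\ :\ \alpha\in X\cup\{0\},\ \theta\in\Rat\cap(0,1]\big\}\ .
\]
This is a c.e.\ subset of $(0,1)^d$, and $\sup_{\beta\in Y}\beta\cdot\bb=\max\{\eps,\sup_{\alpha\in X}\alpha\cdot\bb\}$ for every $\bb$. The language $L=\{v\in\Gamma^*:\pi(v)\le\beta\text{ for some }\beta\in Y\}$ is c.e., so Theorem~\ref{thm:minsky} provides $\mach$ with $L(\mach)=L$. By density, each $\beta\in Y$ is a limit of vectors $\pi(v)\le\beta$. The number $W$ of Proposition~\ref{prop:value} is therefore $\sup_{\beta\in Y}\beta\cdot\bb$. It is at least $\eps$, so the two bounds of the proposition coincide. By Lemma~\ref{lem:structure}, $\pdp_\mach$ is the required POMDP.
\end{proof}

The remaining proofs use two normal forms, established in Section~\ref{sec:normal}.

\begin{lemma}\label{lem:binary}
From a co-deterministic POMDP with states $Q$ one can compute a co-deterministic POMDP with two actions and two observations, whose states include $Q$, and which has the same value at every belief on $Q$.
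\end{lemma}

\begin{lemma}\label{lem:hub}
Let $d=1$. From $\mach$ and $\eps$ one can compute a co-deterministic POMDP in which exactly one triple $(q,a,o)$ has several successors, and a state whose value satisfies the bounds of Proposition~\ref{prop:value}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $d=1$, and let $X$ be $\{1\}$ if the Turing machine halts and empty otherwise. This set is c.e., uniformly in the machine. The preceding proof gives $\mach$ with $W=1$ in the first case and $W=\eps$ in the second, and $s_1$ has value $W$ in $\pdp_\mach$. Every action takes $s_1$ to the uniform belief on $\{1\}\times\{c_0\}\times H$, which therefore has the same value. Lemmas~\ref{lem:structure}, \ref{lem:hub} and~\ref{lem:binary} give cases~\ref{it:support}, \ref{it:single} and~\ref{it:binary} respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
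Let $Q^+$ be the set of states from which $\aut(\pdp)$ has a path, possibly empty, to the target. If $Q^+$ is empty, the value is identically $0$, and absorbing non-target states will do. Otherwise let $p$ be the least positive transition probability of $\pdp$, and put $\eps=\frac12(p/|A|)^{|Q|}$. Playing uniformly at random shows that every belief on $Q^+$ has value at least $\eps$.

Apply Theorem~\ref{thm:realise} with $d=|Q^+|$ to the restrictions to $Q^+$ of the vectors in $X_\pdp$. By Lemma~\ref{lem:alpha}, this yields states $(s_q)_{q\in Q^+}$ with the right value at every belief on $Q^+$. For each $q\notin Q^+$, add an absorbing non-target state $s_q$, which preserves co-determinism. In both POMDPs, the states indexed outside $Q^+$ contribute $0$ under every strategy. By~\eqref{eq:linear}, the two values then agree at every $\bb\in\Dist(Q)$. Lemma~\ref{lem:binary} finishes the proof.
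\end{proof}

\section{Certificates, normal forms and lookahead}\label{sec:deferred}

\subsection{Certificates and forecasts}\label{sec:certproofs}

We write $u_t$ and $y^\pm_{t,j}$ for the coordinates of $x_t$.

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $x_0,\dots,x_m$ be a certificate. We show by induction on $t\ge1$ that
\begin{equation}\label{eq:inv}
u_t>0\qquad\text{and}\qquad y^\pm_{t,j}<2^{\pm\nu_{t,j}}\,u_t\ .
\end{equation}
For $t=1$, these are the inequalities of $e_1=e_{\mathsf{init}}$. For $t\ge2$ we have $e_t\ne e_{\mathsf{init}}$, so $u_t>u_{t-1}>0$. If $e_t$ has effect $\delta_j$ on counter $j$, then also
\[
y^\pm_{t,j}<2^{\pm\delta_j}\,y^\pm_{t-1,j}<2^{\pm\nu_{t,j}}\,u_{t-1}<2^{\pm\nu_{t,j}}\,u_t\ .
\]
This proves~\eqref{eq:inv}.

If $e_t$ carries $\mathsf{dec}_j$, then $t\ge2$ and $u_{t-1}<y^+_{t-1,j}<2^{\nu_{t-1,j}}u_{t-1}$, so $\nu_{t-1,j}>0$. In particular the counters are never negative. If $e_t$ carries $\mathsf{zero}_j$, then $t\ge2$ and $u_{t-1}<2y^-_{t-1,j}<2^{1-\nu_{t-1,j}}u_{t-1}$. So $\nu_{t-1,j}<1$, that is, $\nu_{t-1,j}=0$. The path is therefore valid.

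Conversely, assume that the path is valid. Choose a rational $\theta>1$ with $\theta^{2m}<2$, and set
\[
u_t=\theta^t\ ,\qquad y^\pm_{t,j}=\theta^{-t}\,2^{\pm\nu_{t,j}}\qquad(0\le t\le m)\ .
\]
At $t=1$ the forms take the values $\theta-\theta^{-1}$ and $\theta$. At $t\ge2$ the first five take the values $\theta^t-\theta^{t-1}$ and $2^{1\pm\nu_{t,j}}(\theta^{1-t}-\theta^{-t})$. By validity, the sixth is either $\theta^{t-1}$ or at least $2\theta^{1-t}-\theta^{t-1}$. All these numbers are positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Definition~\ref{def:margin} gives
\begin{equation}\label{eq:telescope}
\varphi_{e_t,0}(n_{t-1},n_t)=D_{t-1}-D_t\ ,\qquad\text{and so}\qquad\mu_{t,0}=D_{t-1}-4D_t\ .
\end{equation}

(1) Suppose that an annotation has only positive margins. We have $D_m=-z_m=0$, and $D_{t-1}>4D_t$ for all $t\in[m]$ by~\eqref{eq:telescope}. By downward induction, every $D_t$ is non-negative. Hence $\varphi_{e_t,r}(n_{t-1},n_t)=\mu_{t,r}+3D_t>0$ for all $t$ and $r$. So $x_0,\dots,x_m$ is a certificate, and the path is valid by Lemma~\ref{lem:cert}.

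(2) Take a certificate $x_0,\dots,x_m$. By~\eqref{eq:inv}, $u_m>0$. Let $\gamma>0$ be the minimum of $u_m$ and of the numbers $\varphi_{e_t,r}(x_{t-1},x_t)$ for $t\in[m]$ and $r\in[6]$. Put $z_m=0$ and, for $t=m-1,\dots,0$ in this order,
\[
z_t=|n_{t+1}|+\dots+|n_m|-\gamma\,5^{-t-1}\ ,\qquad\text{where }n_s=(x_s,z_s)\ .
\]
By downward induction these rationals are non-negative, because $|n_m|\ge u_m\ge\gamma$. The shortfalls of this rational sequence are $D_m=0$ and $D_t=\gamma\,5^{-t-1}$ for $t<m$. So $\mu_{t,0}>0$ by~\eqref{eq:telescope}, and $\mu_{t,r}\ge\gamma-3D_t>0$ for $r\ge1$.

The margins are homogeneous linear functions of $(n_0,\dots,n_m)$. Multiplying all $n_t$ by a large enough multiple of their common denominator gives an annotation with all margins at least $N$.
\end{proof}

\subsection{Normal forms}\label{sec:normal}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
Choose $n,p\ge1$, a surjection $\mathsf{act}\colon\{0,1\}^n\to A$, and an injection $\mathsf{code}\colon\{0,1\}^n\times O\to\{0,1\}^p$. The new actions and observations are bits. For $q\in Q$ and binary words $w$, the new states are $\mathsf{in}(q,w)$ with $|w|<n$ and $\mathsf{out}(q,w)$ with $|w|\le p$. When $w$ is empty, both are identified with $q$. The target is unchanged. The transitions are as follows.
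\begin{itemize}
\item From $\mathsf{in}(q,w)$ with $|w|<n-1$, action $\beta$ emits $0$ and leads to $\mathsf{in}(q,w\beta)$.
\item From $\mathsf{in}(q,w)$ with $|w|=n-1$, action $\beta$ emits $0$ and leads to $\mathsf{out}(q',\mathsf{code}(w\beta,o))$ with probability $T(o,q'\mid q,\mathsf{act}(w\beta))$.
\item From $\mathsf{out}(q,\beta w)$, both actions emit $\beta$ and lead to $\mathsf{out}(q,w)$.
\end{itemize}
Each phase of $n+p$ steps simulates one original step: the agent selects an action without learning anything, and then learns exactly the original observation. Pure strategies thus translate in both directions with the same probability of success, and the values agree by Lemma~\ref{lem:alpha}.

It remains to check co-determinism. The only predecessor of $\mathsf{in}(q,w\beta)$ is $\mathsf{in}(q,w)$. For $|w|<p$, the only predecessor of $\mathsf{out}(q,w)$ under observation $\beta$ is $\mathsf{out}(q,\beta w)$. A predecessor of $\mathsf{out}(q',\mathsf{code}(w\beta,o))$ is a state $\mathsf{in}(q,w)$ with $T(o,q'\mid q,\mathsf{act}(w\beta))>0$, and there is at most one such $q$.
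\end{proof}

The next proof sends all hidden random choices through one shared state. A similar device was used for probabilistic automata by Gimbert and Oualhadj~\cite{GO10}. The shared state cannot remember the control, so the agent has to supply it again, and the outcomes check that it does so correctly.

\begin{proof}[Proof of Lemma~\ref{lem:hub}]
Since $d=1$, we drop the index $i$. Let $H_1$ consist of $\src$ and the roles $(r,1)$, and let $H_2=H\setminus H_1$. In $\pdp_\mach$, replace $s_1$ by a new state $\hub$. Add states $\langle h\rangle$ for $h\in H$, and waiting states $(c,h)^1$ and $(c,h)^2$ for controls $c$ and $h\in H_2$. Add actions $\mathsf{flip}$, $\mathsf{begin}$ and $\mathsf{go}_c$ for each control $c$. Change the transitions as follows.
\begin{itemize}
\item Every reset keeps its observation but leads to $\hub$.
\item Under a legal separator, the eight silent transitions of the source are replaced by one silent transition to $\hub$, of probability $|H|\lambda$; with the remaining probability the source resets. Every other silent transition under a separator goes to $(c',h')^1$ instead of $(c',h')$.
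\item Action $\mathsf{flip}$ takes $\hub$ to $\langle h\rangle$, with $h$ uniform in $H$, and takes $(c,h)^1$ to $(c,h)^2$. These transitions emit a new observation $\mathsf{tick}$.
\item Action $\mathsf{go}_c$ takes $\langle h\rangle$ to $(c,h)$ for $h\in H_1$, and $(c,h)^2$ to $(c,h)$ for $h\in H_2$, emitting $\mathsf{tick}$. For $h\in H_2$, it resets $\langle h\rangle$ to $\hub$, with a new observation that names $\langle h\rangle$.
\item Action $\mathsf{begin}$ takes $\langle h\rangle$ to $(c_0,h)$ and emits $\mathsf{start}$.
\item Every other pair involving a new state or a new action leads to $\bot$ by a final transition.
\end{itemize}

Only $(\hub,\mathsf{flip},\mathsf{tick})$ has several successors. For co-determinism, a transition into $\hub$ either names its origin, or emits a control $c$ and comes from $(c,\src)$. The origin of a transition into $(c,h)^1$ is determined as in Lemma~\ref{lem:structure}. The states $\langle h\rangle$ and $(c,h)^2$ have one predecessor each. The state $(c,h)$ has at most one predecessor for each action, because $H_1$ and $H_2$ are disjoint. Final transitions still name their origin.

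We now adapt the proof of Proposition~\ref{prop:value} to the initial state $\hub$. Count the transitions that emit $\mathsf{tick}$ as silent. An \emph{expanded script} is a script in which each separator is followed by $\mathsf{flip}\ \mathsf{go}_{c'}$, where $c'$ is the new control. These three actions take the source silently to each role of $H_1$ with probability $\lambda$, and act on the other roles as the separator did. So Lemma~\ref{lem:script} holds for expanded scripts. For the lower bound, the agent plays $\mathsf{flip}\ \mathsf{begin}$ and then an expanded script, initially and after every reset.

For the upper bound, let a round begin after each observation $\mathsf{start}$ and end with the next non-silent transition. The states $\langle h\rangle$ are entered only from $\hub$, with equal probabilities and the same observation. So the belief at the beginning of a round is uniform on $\{c_0\}\times H$.

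Call the states $(c,k)$, $(c,k)^1$ and $(c,k)^2$ with $k\in K$ \emph{outcome states}. Only they have transitions to $\top$, apart from $\top$ itself. The set of outcome states is entered only with observation $\mathsf{start}$, and every non-silent transition from it leaves it. Hence $\top$ can be reached only at the end of a round spent entirely in outcome states. These states keep the control, and go to $\bot$ on an illegal action or when a separator is not followed by the right $\mathsf{flip}\ \mathsf{go}_{c'}$. So a round can end in $\top$ only if its actions form an expanded script. Along an expanded script the silent observations are determined by the actions, so a pure strategy then follows this script whatever the role is. Inequality~\eqref{eq:round} and the summation over rounds now apply unchanged.
\end{proof}

\subsection{Finite lookahead}\label{sec:lookahead}

The following argument is a probabilistic version of the recoding of right-closing labellings into right-resolving ones~\cite[Section~5.1]{LM95}. It is also close to the state augmentation used for constant delays~\cite{KE03}.

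\begin{proof}[Proof of Proposition~\ref{prop:lookahead}]
Find a lookahead $k$ of $\pdp$ by trying $k=0,1,\dots$ in turn. Merge the target states into one absorbing state $\top$, and let the transitions into $\top$, and only those, emit a new observation $o_\top$. The resulting POMDP $\pdp_1$ has the same value~\cite[Section~2]{FGKPV26}.

Let $\mathcal B$ be the set of beliefs of $\pdp_1$ reachable from Dirac beliefs. We claim that each is reachable from some Dirac belief in at most $k$ steps. Consider the belief reached from $q$ by a history $w$ of length greater than $k$. If $w$ contains $o_\top$, this belief is $\top$. Otherwise all paths from $q$ labelled by $w$ are paths of $\aut(\pdp)$, so they share their second state $q'$. Their probabilities have the same first factor, which cancels in the normalisation. The same belief is thus reached from $q'$ by $w$ without its first letter, and the claim follows by induction. Hence $\mathcal B$ is finite and computable.

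Let $\pdp_2$ have state set $\mathcal B$ and target $\{\top\}$. In state $\mathbf c$, action $a$ emits $o$ with probability $T(o\mid\mathbf c,a)$, computed in $\pdp_1$, and then leads to $\mathbf c_{ao}$. This POMDP is posterior-deterministic. Under any strategy, observable histories have the same law in $\pdp_1$ from $q$ and in $\pdp_2$ from the state $q\in\mathcal B$. By~\eqref{eq:linear}, this extends to mixtures of such initial states. In both POMDPs, the target is visited exactly when $o_\top$ is observed. The values therefore agree, and Theorem~\ref{thm:source} applies to $\pdp_2$.
\end{proof}

\section{Conclusion}

The approximation theorem for posterior-deterministic POMDPs depends on the direction of time. It extends to finite lookahead. It fails for co-deterministic POMDPs, hence for unambiguous ones, and these already realise the value function of every POMDP.

We leave two questions open. The first is the least bound on the size of belief supports for which approximation is impossible on co-deterministic POMDPs; we have not tried to optimise $17$. The second concerns POMDPs that are posterior-deterministic except for observable resets to the initial belief, such as the original, non-episodic Tiger POMDP~\cite{KLC98}. Our construction does not cover them, because it makes a new hidden choice while older ones are still hidden.

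\end{document}
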